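# A short proof of weak convergence of a splitting method for monotone operators and bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Hao, Liu and Cho. Their splitting method, in a real Hilbert space, converges weakly to a common solution of a fixed point problem for a nonexpansive mapping, a monotone inclusion and a generalized equilibrium problem. The hypotheses are theirs: a common solution exists, the bifunction satisfies the standard conditions, the forward operators are inverse-strongly monotone, the errors are summable, and the control sequences stay away from the ends of their admissible intervals. The proof applies one elementary inequality with a free test point to both splitting steps. Testing at a solution gives all the estimates, and testing at other points identifies the limit.

**Keywords:** Variational inclusion, monotone operator, bifunction, splitting method, weak convergence.

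**2020 MSC:** 47H05, 47J25, 65J15, 90C33.

## 1. Introduction and Preliminaries

Many variational inequalities and convex minimization problems can be written as an inclusion $0\in Ax+Bx$ with monotone $A$ and $B$. Splitting methods solve such an inclusion by working with one operator at a time, and they have counterparts for equilibrium problems; see, for instance, [3, 5, 7, 8]. Hao, Liu and Cho [10, Theorem 2.1] combined two forward-backward steps with a nonexpansive mapping and proved weak convergence to a common solution of the three associated problems. This note gives a simpler proof of their theorem under the same hypotheses.

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. Its set of fixed points is $Fix(S)$. For $\beta>0$, a mapping $D:C\to H$ is *$\beta$-inverse-strongly monotone* if

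$$\langle Dx-Dy,x-y\rangle\ge\beta\|Dx-Dy\|^2,\quad\forall x,y\in C.$$

By the Cauchy–Schwarz inequality, such a mapping is $\frac1\beta$-Lipschitz.

Given $F:C\times C\to\mathbb R$ and $M:C\to H$, the generalized equilibrium problem is to find $x\in C$ with

$$F(x,y)+\langle Mx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $Sol(F,M)$ for its solution set, and put $Sol(F)=Sol(F,0)$ and $VI(C,M)=Sol(0,M)$. The standard conditions on $F$ are the following, for all $x,y,z\in C$:

- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{\lambda\downarrow0}F(\lambda z+(1-\lambda)x,y)\le F(x,y)$;
- (R4) $F(x,\cdot)$ is convex and lower semicontinuous.

An operator $B:H\rightrightarrows H$ is *monotone* if $\langle f-g,x-y\rangle\ge0$ whenever $f\in Bx$ and $g\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case, for every $r>0$, the resolvent $J_r=(I+rB)^{-1}$ is a single-valued mapping of all of $H$ into the domain of $B$ (Minty [11]). Monotonicity gives $\|J_rx-J_ry\|^2\le\langle x-y,J_rx-J_ry\rangle$, so $J_r$ is nonexpansive.

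The proof in [10] relies on five quoted lemmas. It first shows that the values of the two forward operators converge strongly. It then expands two inequalities of firm nonexpansiveness, and finishes with Schu's lemma [14], the demiclosedness principle and Opial's condition.

The shortest alternatives known to us go through general theory. They begin by replacing $F$ with a maximal monotone operator, which rests on the existence theorem for resolvents of bifunctions; see [2] and [5, Proposition 2.1]. One can then use the calculus of averaged mappings [7, 9] or of strongly nonexpansive mappings [1]. The general convergence results in [9, Section 3] still leave the weak cluster points to be identified separately. One can instead follow Svaiter [15], whose analysis of the forward-backward method is the closest to ours. It treats a single inclusion on the whole space, and uses the maximality of the sum and the closedness of its $\varepsilon$-enlargement.

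Our proof needs no operator attached to $F$, no averaged mappings, no sum theorem and no enlargements. It works directly with the inequalities that define the iteration. The forward operators are moved to a fixed test point, so their values along the iteration never have to be followed. Beyond basic facts about weak convergence, the only result used without proof is the existence of $J_r$, which is already needed to write down the method.

The individual devices are known, and our contribution is their arrangement into a direct proof. Estimate (1.3) below is the transportation formula of Monteiro and Svaiter [15, Lemma 2.8]; see also [16] for earlier estimates of this type. Errors are removed as in [9, Proposition 3.4] and [15, Theorem 3.1]. The choices of test points go back to Minty [11] and, for bifunctions, to Blum and Oettli [4]. The computation for $S$ is the usual Hilbert space proof of Browder's demiclosedness principle [6], and the final uniqueness argument is essentially Opial's [12].

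We need one lemma.

**Lemma 1.1.** *Let $D:C\to H$ be $\beta$-inverse-strongly monotone and let $s>0$. For all $x,u,v\in C$,*

$$2\langle x-u-s(Dx-Dv),\,u-v\rangle\le\|x-v\|^2-\|u-v\|^2-\Big(1-\frac{s}{2\beta}\Big)\|x-u\|^2.\tag{1.2}$$

*Proof.* With $d=Dx-Dv$,

$$-\langle d,u-v\rangle=\langle d,x-u\rangle-\langle d,x-v\rangle\le\|d\|\|x-u\|-\beta\|d\|^2\le\frac{\|x-u\|^2}{4\beta}.\tag{1.3}$$

Multiply by $2s$ and add the identity $2\langle x-u,u-v\rangle=\|x-v\|^2-\|u-v\|^2-\|x-u\|^2$. □

## 2. Main results

**Theorem 2.1** ([10, Theorem 2.1])**.** *Let $F:C\times C\to\mathbb R$ satisfy (R1)–(R4). Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, $M:C\to H$ be $\kappa$-inverse-strongly monotone, $B:H\rightrightarrows H$ be maximal monotone with domain contained in $C$, and $S:C\to C$ be nonexpansive. Suppose that*

$$\Omega:=Fix(S)\cap Sol(F,M)\cap(A+B)^{-1}(0)\neq\emptyset.$$

*Let $x_1\in C$, and for $n\ge1$ let $z_n\in C$ and $x_{n+1}$ satisfy*

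$$\begin{cases}t_nF(z_n,z)+t_n\langle Mx_n,z-z_n\rangle+\langle z-z_n,z_n-x_n\rangle\ge0,\quad\forall z\in C,\\ x_{n+1}=\alpha_nSx_n+(1-\alpha_n)J_{r_n}(z_n-r_nAz_n+e_n),\end{cases}\tag{2.1}$$

*where $e_n\in H$, $\sum_{n=1}^\infty\|e_n\|<\infty$, and, for some constants $a,a',t,t',r,r'$,*

$$0<a\le\alpha_n\le a'<1,\qquad0<t\le t_n\le t'<2\kappa,\qquad0<r\le r_n\le r'<2\alpha.$$

*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Put

$$\Phi(x,y)=F(x,y)+\langle Mx,y-x\rangle,\qquad y_n=J_{r_n}(z_n-r_nAz_n),\qquad w_n=\alpha_nSx_n+(1-\alpha_n)y_n.$$

The points $x_n,y_n,z_n$ lie in $C$, and $\|x_{n+1}-w_n\|\le\|e_n\|$ because $J_{r_n}$ is nonexpansive. Let $\delta>0$ be a common lower bound for $\alpha_n$, $1-\alpha_n$, $1-\frac{t_n}{2\kappa}$ and $1-\frac{r_n}{2\alpha}$.

The first line of (2.1) with (R2), and the monotonicity of $B$ with $z_n-y_n-r_nAz_n\in r_nBy_n$, give respectively

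$$\begin{aligned}t_nF(v,z_n)&\le\langle x_n-z_n-t_nMx_n,\,z_n-v\rangle,&&v\in C,\\ r_n\langle b,y_n-v\rangle&\le\langle z_n-y_n-r_nAz_n,\,y_n-v\rangle,&&v\in C,\ b\in Bv.\end{aligned}$$

Add $t_n\langle Mv,z_n-v\rangle$ to the first inequality and $r_n\langle Av,y_n-v\rangle$ to the second. For the same $v$ and $b$, Lemma 1.1 yields

$$2t_n\Phi(v,z_n)\le\|x_n-v\|^2-\|z_n-v\|^2-\delta\|x_n-z_n\|^2,\tag{2.2}$$

$$2r_n\langle Av+b,y_n-v\rangle\le\|z_n-v\|^2-\|y_n-v\|^2-\delta\|z_n-y_n\|^2.\tag{2.3}$$

First we test at a solution. For $v=p\in\Omega$ and $b=-Ap$, both left-hand sides are nonnegative. Adding (2.2) and (2.3) therefore bounds $\|y_n-p\|^2$, and since $\|Sx_n-p\|\le\|x_n-p\|$ we get

$$\begin{aligned}\|w_n-p\|^2&=\alpha_n\|Sx_n-p\|^2+(1-\alpha_n)\|y_n-p\|^2-\alpha_n(1-\alpha_n)\|Sx_n-y_n\|^2\\&\le\|x_n-p\|^2-\delta^2\big(\|x_n-z_n\|^2+\|z_n-y_n\|^2+\|Sx_n-y_n\|^2\big).\end{aligned}\tag{2.4}$$

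In particular, $\|x_{n+1}-p\|-\|e_n\|\le\|w_n-p\|\le\|x_n-p\|$. Thus $\|x_n-p\|+\sum_{k\ge n}\|e_k\|$ is nonincreasing, so $\|x_n-p\|$ converges, and $\|w_n-p\|$ has the same limit. Hence $\{x_n\}$ is bounded and, by (2.4),

$$x_n-z_n\to0,\qquad z_n-y_n\to0,\qquad Sx_n-x_n\to0.\tag{2.5}$$

Next, let $x_{n_i}\rightharpoonup\xi$. Then $\xi\in C$, and $z_{n_i}$ and $y_{n_i}$ also converge weakly to $\xi$. For each fixed $v$, the right-hand sides of (2.2) and (2.3) tend to zero by (2.5). Moreover $t_n\ge t$, $r_n\ge r$, and $\Phi(v,\cdot)$ is weakly lower semicontinuous by (R4). Therefore

$$\Phi(v,\xi)\le0\quad(v\in C),\qquad\qquad\langle Av+b,\xi-v\rangle\le0\quad(v\in C,\ b\in Bv).\tag{2.6}$$

We check that $\xi$ solves each of the three problems.

(i) For $z\in C$ and $0<\lambda<1$, take $v=\lambda z+(1-\lambda)\xi$. By (R1), (R4) and (2.6),

$$0=\Phi(v,v)\le\lambda\Phi(v,z)+(1-\lambda)\Phi(v,\xi)\le\lambda\Phi(v,z).$$

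Divide by $\lambda$ and let $\lambda\downarrow0$. By (R3) and the continuity of $M$, $\Phi(\xi,z)\ge0$. So $\xi\in Sol(F,M)$.

(ii) Take $v=J_{\alpha/2}(\xi-\frac\alpha2A\xi)$ and $b=\frac2\alpha(\xi-v)-A\xi\in Bv$. By (2.6),

$$\tfrac2\alpha\|\xi-v\|^2\le\langle A\xi-Av,\xi-v\rangle\le\tfrac1\alpha\|\xi-v\|^2.$$

So $v=\xi$ and $-A\xi=b\in B\xi$.

(iii) By (2.5), $h_n:=(Sx_n-S\xi)-(x_n-\xi)\to\xi-S\xi$. Along the subsequence,

$$0\ge\|Sx_n-S\xi\|^2-\|x_n-\xi\|^2=\|h_n\|^2+2\langle h_n,x_n-\xi\rangle\to\|\xi-S\xi\|^2.$$

So $S\xi=\xi$.

Finally, let $\xi$ and $\eta$ be weak subsequential limits of $\{x_n\}$. Both lie in $\Omega$, so

$$2\langle x_n,\xi-\eta\rangle=\|x_n-\eta\|^2-\|x_n-\xi\|^2+\|\xi\|^2-\|\eta\|^2$$

converges. Computing its limit along the two subsequences gives $\langle\xi,\xi-\eta\rangle=\langle\eta,\xi-\eta\rangle$, that is, $\xi=\eta$. The bounded sequence $\{x_n\}$ thus has exactly one weak subsequential limit, and converges weakly to it. □

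**Remark 2.2.** The proof applies to any sequences satisfying (2.1). The points $z_n$ do exist and are unique [4, 8], but neither fact was used. In [10], conditions (R1)–(R4) are called (A1)–(A4) in the statement, and the letter $\alpha$ also denotes the lower bound that we call $a$.

The special cases considered in [10] follow quickly.

**Corollary 2.3.** *If $M=0$, Theorem 2.1 remains true with the condition on $\{t_n\}$ weakened to $t_n\ge t>0$. The weak limit lies in $Fix(S)\cap Sol(F)\cap(A+B)^{-1}(0)$.*

*Proof.* For $D=0$, (1.2) holds with the coefficient $1-\frac s{2\beta}$ replaced by $1$. So (2.2) holds for every $\delta\le1$, and the upper bound on $t_n$ was used nowhere else. □

**Corollary 2.4.** *Let $A$, $B$, $S$, $\{\alpha_n\}$, $\{r_n\}$ and $\{e_n\}$ be as in Theorem 2.1, and suppose that $Fix(S)\cap(A+B)^{-1}(0)\ne\emptyset$. For $x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n+e_n)$$

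*converges weakly to a point of this set.*

*Proof.* Take $F=0$, $t_n=1$ and $z_n=x_n$ in Corollary 2.3. □

For the last two statements, recall that the subdifferential $\partial g$ of a proper, lower semicontinuous, convex function $g:H\to(-\infty,\infty]$ is maximal monotone [13]. Its zeros are the minimizers of $g$, and its resolvent is $J_rx=\arg\min_{z\in H}\{g(z)+\frac1{2r}\|z-x\|^2\}$. For the indicator function $i_C$ of $C$, this resolvent is the metric projection $P_C$.

**Corollary 2.5.** *Let $F$, $A$, $S$, $\{\alpha_n\}$, $\{r_n\}$ and $\{e_n\}$ be as in Theorem 2.1, let $t_n\ge t>0$, and suppose that $Fix(S)\cap Sol(F)\cap VI(C,A)\ne\emptyset$. Then the sequence $\{x_n\}$ given by (2.1), with $M=0$ and with $P_C$ in place of $J_{r_n}$, converges weakly to a point of this set.*

*Proof.* Take $B=\partial i_C$ in Corollary 2.3, so that $(A+B)^{-1}(0)=VI(C,A)$. □

**Corollary 2.6.** *Let $g:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $S:H\to H$ be nonexpansive. Suppose that some fixed point of $S$ minimizes $g$. Let $\{\alpha_n\}$ and $\{e_n\}$ be as in Theorem 2.1, and let $0<r\le r_n\le r'<\infty$. For $x_1\in H$, the sequence*

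$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)\arg\min_{z\in H}\Big\{g(z)+\frac{\|z-x_n-e_n\|^2}{2r_n}\Big\}$$

*converges weakly to a fixed point of $S$ that minimizes $g$.*

*Proof.* Apply Corollary 2.4 with $C=H$, $B=\partial g$, $A=0$ and $\alpha=r'$. □
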